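\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Exact Coverage for Sen and Sen-Shorrocks-Thon Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual confidence intervals for the Sen index and the Sen-Shorrocks-Thon (SST) index reach their nominal coverage only as the sample size grows. We determine the cost in length of removing the coverage error. Throughout, the $n$ incomes are independent draws from a continuous distribution, the poverty line is known, and randomized procedures are allowed.

Suppose that the coverage must lie within $\eps$ of $1-\alpha$ for every distribution, where $0\le\eps\le(1-\alpha)/2$. Among populations with headcount ratio $p$, the minimax expected length for the SST index is $\sqrt{p/n}+1/n$, up to constants depending on $\alpha$. For the Sen index it is
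\[
\sqrt{p/n}+1/n+(1-p)^n\min\{1,\,n^{-1}\log(1/\eps)\}.
\]
Under exact coverage the last term dominates when $np$ falls well below $\log n-\frac12\log\log n$, and its sharp constant is then $1-\alpha$. The lower bound also shows that an exactly similar test of the equality of two Sen indices has power equal to its size whenever one population has no poor.

For both indices we construct randomized intervals that have exact coverage at every $n$ and attain these rates. At each fixed distribution with $p>0$, they agree to first order with the normal interval centred at the U-statistic estimator.
\end{abstract}

\noindent\textbf{Keywords:} Exact coverage; Expected length; Minimax lower bound; Sen index; Sen-Shorrocks-Thon index; Similar test.

\section{Introduction}
A poverty index should reflect how many people are poor, how far they fall below the poverty line, and how unequally this shortfall is shared. Sen (1976) combined the three aspects by weighting each poverty gap by its rank among the poor. Thon (1979) and Shorrocks (1995) used the rank in the whole population instead, which gives the Sen-Shorrocks-Thon (SST) index. The choice between the two is usually made on axiomatic grounds, and their sampling theories have been developed in parallel.

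Bishop et al.\ (1997), Xu (1998) and Davidson (2009) studied large sample inference for these indices. Recently, Sreelakshmi et al.\ (2026) estimated the SST index by a U-statistic and the Sen index by a ratio of U-statistics. They applied the jackknife empirical likelihood (JEL) of Jing et al.\ (2009) to both, with the aim of obtaining short intervals whose coverage is close to the nominal level. Their guarantees are limit theorems at a fixed distribution. It is natural to ask how small the coverage error can be made at a given sample size, and what this costs in length.

One feature of their construction suggests that the answer differs between the two indices. If a sample contains no poor person, their estimating equation for the Sen index is satisfied by every candidate value, so it excludes nothing. Yet such a sample is strong evidence that the index is at most of order $1/n$. This looks like a side effect of clearing a denominator. We prove that no procedure with exact coverage can avoid it: on such samples, every value in $(0,1)$ must be included with probability $1-\alpha$. We then prove a version for approximate coverage and construct intervals that match the resulting lower bounds. This gives the order of the minimax expected length for each index, jointly in the sample size, the headcount ratio and the permitted coverage error.

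The impossibility theorems of Bahadur and Savage (1956), Gleser and Hwang (1987) and Dufour (1997), unified by Bertanha and Moreira (2020), rest on distributions that are hard to distinguish. That mechanism is absent here. A population without poverty can be told from all populations with Sen index $s$ with error probability at most $(1-s)^n$. Our argument uses analytic continuation of the power function, a method that goes back to Linnik (1968). The closest work is McCormack (2025), who uses the polynomial form of multinomial power functions to decide when unbiased tests exist. Andrews (2012) and Bei and Navjeevan (2026) show that similarity limits power in other nonregular problems. We are not aware of earlier bounds of the present kind on the length of intervals for poverty indices.

Our upper bounds use martingales, as in the betting intervals for a bounded mean of Waudby-Smith and Ramdas (2024) and Vor\'a\v{c}ek and Orabona (2025). For a bounded mean, Martinez-Taboada and Ramdas (2026) obtain valid intervals with Gaussian efficiency, and the preprint \emph{Leave-One-Out Testing by Betting} (2027) obtains exact coverage together with the optimal asymptotic width. Randomized exact intervals for a proportion go back to Stevens (1950). The Sen index is not the mean of a bounded kernel, and the main step in our construction is to extract from the sample a random number of independent variables with this mean.

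Section 2 gives the lower bound, the matching interval and the minimax length for the Sen index. Section 3 treats the SST index. Section 4 shows that exact coverage costs nothing to first order at a fixed distribution. Section 5 evaluates the lower bound numerically and Section 6 concludes. The longer proofs are collected in the Appendix.

\section{Exact inference for the Sen index}
Let $\cF$ be the class of continuous distribution functions on $[0,\infty)$, and let $X_1,\ldots,X_n$ be a random sample from $F\in\cF$. For a fixed poverty line $z>0$, write
\[
p=F(z),\qquad I_i=I(X_i\le z),\qquad G_i=(1-X_i/z)I_i,\qquad q=\sum_{i=1}^nI_i .
\]
Thus $p$ is the headcount ratio, $G_i\in[0,1]$ is the poverty gap and $q$ is the number of poor in the sample. The Sen index is
\begin{equation}\label{sen}
S=\frac{2}{zp}\int_0^z(z-x)\{p-F(x)\}\,dF(x)=p\,E\{\max(G_1,G_2)\mid I_1=I_2=1\},
\end{equation}
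with $S=0$ when $p=0$. Note that $S\le p$.

Fix $\alpha\in(0,1)$. A confidence set $C\subset[0,1]$ may depend on the sample and on independent auxiliary randomness, with $I(s\in C)$ jointly measurable. Its length $|C|$ is its Lebesgue measure, so that (Pratt, 1961)
\begin{equation}\label{pratt}
E_F|C|=\int_0^1P_F(s\in C)\,ds .
\end{equation}
We call $C$ \emph{$\eps$-calibrated} for an index $\theta$ if
\[
\big|P_F\{\theta(F)\in C\}-(1-\alpha)\big|\le\eps\qquad\text{for all }F\in\cF,
\]
and \emph{exact} if this holds with $\eps=0$. Overcoverage counts as an error, as it does in Wilks' theorem. There is a reason to allow randomization. A non-randomized set that ignores the incomes of the non-poor has coverage within $np$ of $0$ or $1$, so it cannot be $\eps$-calibrated for $\eps<\min(\alpha,1-\alpha)$.

The minimax expected length at headcount ratio $p$ is
\[
\Lambda_n(\theta;p,\eps)=\inf_C\ \sup_{F\in\cF:\,F(z)=p}E_F|C|,
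\]
where the infimum is over all sets that are $\eps$-calibrated for $\theta$. We write
\[
r_n(x)=\sqrt{x/n}+1/n,\qquad \ell_n(\eps)=\min\{1,\,n^{-1}\log(1/\eps)\},\qquad \ell_n(0)=1 .
\]
Positive constants $c_\alpha$, $K_\alpha$, $K_{\alpha,\eta}$, $K$ depend only on their subscripts and may change from line to line.

\subsection{Lower bound for the Sen index}
The idea is easiest to see when every poor person has gap $0$ or $1$. If a fraction $x$ of the population is poor with gap $0$, the last expression in \eqref{sen} equals $p-x^2/p$. The populations with index $s$ therefore lie on the hyperbola $p^2-x^2=sp$. All of them are on the branch $p\ge s$, but the other branch passes through $p=x=0$. A coverage probability is a polynomial in $(p,x)$, and a polynomial that is constant on an arc of one branch is constant on both. The next theorem carries this out for continuous distributions and makes it quantitative.

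\begin{theorem}\label{thm:branch}
Let $0<s<1$, and let $\phi(X_1,\ldots,X_n)$ be a statistic with values in $[0,1]$. Suppose that $|E_F\phi-(1-\alpha)|\le\eps$ for every $F\in\cF$ with $S(F)=s$ and $0<F(z)<1$. Let $F_0\in\cF$ satisfy $F_0(z)=0$.
\begin{enumerate}
\item[(i)] If $\eps=0$, then $E_{F_0}\phi=1-\alpha$.
\item[(ii)] There are absolute constants $\omega\in(0,1)$ and $K_0$ such that, if $s\le1/4$,
\[
|E_{F_0}\phi-(1-\alpha)|\le\eps^{\omega}e^{K_0ns}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $0<\delta\le1/2$. Let $F_1$ and $F_2$ be the income distributions under which the gap is uniform on $(0,\delta)$ and on $(1-\delta,1)$, respectively. Define
\begin{equation}\label{family}
F_{p,v}=w_0F_0+w_1F_1+w_2F_2,\qquad (w_0,w_1,w_2)=\big(1-p,\ pv,\ p(1-v)\big).
\end{equation}
The expected maximum of two gaps is $2\delta/3$, $1-\delta/2$ or $1-\delta/3$, according as two, one or none of them come from $F_1$. Hence $S(F_{p,v})=p\,m(v)$, where
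\[
m(v)=1-\frac\delta3-\frac\delta3v-\Big(1-\frac{4\delta}3\Big)v^2 .
\]
Expanding the product measure gives
\[
E_{F_{p,v}}\phi-(1-\alpha)=\sum_{l\in\{0,1,2\}^n}c_l\prod_{i=1}^nw_{l_i},
\]
where the $c_l$ do not depend on $(p,v)$, $|c_l|\le1$, and $c_{(0,\ldots,0)}=E_{F_0}\phi-(1-\alpha)$.

Substitute $p=s/m(v)$ on the right side. We obtain a rational function $R(v)$ of a complex variable, whose poles can lie only at the zeros of $m$. Since $m$ has degree two, $(w_0,w_1,w_2)\to(1,0,0)$ as $v\to\infty$. Therefore
\begin{equation}\label{Rinf}
R(\infty)=E_{F_0}\phi-(1-\alpha).
\end{equation}
By assumption, $|R(v)|\le\eps$ whenever $v\in[0,1]$ and $m(v)>s$.

For (i), choose $\delta$ with $1-\delta/3>s$. Then $R$ vanishes on an interval to the right of $0$, so it vanishes identically, and \eqref{Rinf} gives the claim.

For (ii), we may assume $\eps>0$. Choose $\delta=1/2$, so that $m(v)=(5-v-2v^2)/6\ge1/3$ on $[0,1]$ and $|R|\le\eps$ on this segment. The closed discs of radius $1/4$ about the zeros $(-1\pm\sqrt{41})/4$ of $m$ do not meet $[0,1]$. On their boundary circles,
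\[
|R(v)|\le(|w_0|+|w_1|+|w_2|)^n\le\exp\Big\{ns\,\frac{1+|v|+|1-v|}{|m(v)|}\Big\}\le e^{K_0ns},
\]
where $K_0$ is the maximum of the fraction on the two circles. Let $\Omega$ be the Riemann sphere with the segment and the discs removed. Let $\omega(\cdot)$ be the harmonic function on $\Omega$ with boundary values $1$ on the segment and $0$ on the circles, and put $\omega=\omega(\infty)\in(0,1)$. The function $\log|R|$ is subharmonic on $\Omega$. By the maximum principle (this is the two-constants theorem; see Ransford, 1995),
\[
\log|R(\infty)|\le\omega\log\eps+(1-\omega)K_0ns .
\]
Together with \eqref{Rinf}, this proves (ii).
\end{proof}

The resulting bound on length holds at every distribution, not only in the worst case.

\begin{corollary}\label{cor:length}
If $C$ is exact for $S$, then $E_F|C|\ge(1-\alpha)(1-p)^n$ for every $F\in\cF$. If $C$ is $\eps$-calibrated for $S$ and $\eps\le\eps_0=\{(1-\alpha)/2\}^{2/\omega}$, then $E_F|C|\ge c_\alpha(1-p)^n\ell_n(\eps)$ for every $F\in\cF$.
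\end{corollary}

\begin{proof}
Assume $p<1$, and let $F_0$ be the law of $X_1$ given $X_1>z$. Conditioning on $q=0$ gives $P_F(s\in C)\ge(1-p)^nP_{F_0}(s\in C)$. Apply Theorem \ref{thm:branch} to $\phi=P(s\in C\mid X_1,\ldots,X_n)$. In the exact case, $P_{F_0}(s\in C)=1-\alpha$ for all $s\in(0,1)$. For $0<\eps\le\eps_0$, we get $P_{F_0}(s\in C)\ge1-\alpha-\eps^{\omega/2}\ge(1-\alpha)/2$ whenever
\[
0<s\le\min\{1/4,\ \omega\log(1/\eps)/(2K_0n)\}.
\]
Both claims now follow from \eqref{pratt}.
\end{proof}

Poverty indices are mostly used to compare populations, and here the consequence is particularly strong.

\begin{corollary}\label{cor:two}
Consider a test of $S(F)=S(F')$ based on independent samples, of any fixed sizes, from $F,F'\in\cF$. Suppose that it rejects with probability exactly $\alpha$ throughout the null hypothesis, or that it is unbiased at level $\alpha$. Then its power equals $\alpha$ whenever $F(z)=0<F'(z)$.
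\end{corollary}

\begin{proof}
Fix $F'$ and put $s=S(F')\in(0,1)$. Let $\phi$ be the conditional probability of acceptance given the first sample, and apply Theorem \ref{thm:branch}(i). The proof of that theorem uses only the null distributions in the family \eqref{family}. On these an unbiased test has rejection probability exactly $\alpha$, because its power is continuous in $p$.
\end{proof}

\subsection{An exact confidence interval for the Sen index}
Suppose that the statistics $M(s,a)\in[0,1]$ are nonincreasing in $s\in[0,1]$, nondecreasing in $a\in(0,1)$, and satisfy $E_FM(\theta(F),a)=a$. With $U$ uniform on $(0,1)$ and independent of the sample, define
\begin{equation}\label{invert}
C=\{s\in[0,1]:\ M(s,\alpha/2)<U\le M(s,1-\alpha/2)\}.
\end{equation}
This set is an interval, possibly empty. Given the sample, it contains $s$ with probability $M(s,1-\alpha/2)-M(s,\alpha/2)$. Hence it is exact for $\theta$.

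To obtain such statistics for the Sen index, read the sample in order and alternate between two phases, starting with the first.
\begin{enumerate}
\item In a \emph{waiting phase}, read observations until a poor one appears, and set its gap $G^*$ aside.
\item In the \emph{trial phase} that follows, each observation $X_i$ produces the value $I_i\max(G^*,G_i)$. The first poor observation produces the last value of the phase.
\end{enumerate}
Let $\xi_1,\ldots,\xi_N$ be the values produced before the sample runs out. The gap $G^*$ is not used until the second poor person arrives, and we show in the Appendix that each $\xi_j$ has conditional mean $S$. Starting from $M_0(s,a)=a$, set
\begin{equation}\label{rec}
M_j=M_{j-1}+M_{j-1}(1-M_{j-1})D_j(s),\qquad D_j(s)=\frac{\xi_j-s}{4\sqrt{1+ns}} .
\end{equation}
Let $C_n$ be the set \eqref{invert} with $M=M_N$.

\begin{theorem}\label{thm:upper}
The set $C_n$ is an interval and is exact for $S$. For every $\eta\in(0,1]$, $n\ge1$ and $F\in\cF$,
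\[
E_F|C_n|\le(1-\alpha+\eta)(1-p)^n+K_{\alpha,\eta}\,r_n(S).
\]
\end{theorem}

Trials begin as soon as one poor person has been seen. This is what allows the first term to match Corollary \ref{cor:length}.

\subsection{Minimax length for the Sen index}
When a coverage error $\eps\in(0,1)$ is permitted, we use $S\le p$ and truncate the interval at an upper confidence limit for $p$:
\[
C_{n,\eps}=C_n\cap[0,\bar p],\qquad \bar p=\{2q+8\log(1/\eps)\}/n .
\]
Put $C_{n,0}=C_n$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
For all $n\ge1$, $p\in[0,1]$ and $0\le\eps\le(1-\alpha)/2$,
\[
c_\alpha\le\frac{\Lambda_n(S;p,\eps)}{r_n(p)+(1-p)^n\ell_n(\eps)}\le K_\alpha .
\]
The interval $C_{n,\eps}$ attains the upper bound for all $p$ simultaneously. Further, for a sequence $p_n\in[0,1]$, put $d_n=np_n-\log n+\frac12\log\log n$.
\begin{enumerate}
\item[(i)] $\Lambda_n(S;p_n,0)=O(r_n(p_n))$ if and only if $d_n$ is bounded below.
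\item[(ii)] If $d_n\to-\infty$, then $\Lambda_n(S;p_n,0)/(1-p_n)^n\to1-\alpha$.
\end{enumerate}
\end{theorem}

Suppose that a sequence of confidence sets for $S$ has coverage tending to $1-\alpha$ uniformly over $\cF$, however slowly. Then $n\ell_n(\eps_n)\to\infty$, where $\eps_n$ is its largest coverage error. By Corollary \ref{cor:length}, its expected length is of larger order than $r_n(p)$ when $np$ stays bounded. A conservative interval escapes this. The proof of Theorem \ref{thm:main} shows that $C_{n,\alpha/2}$, built at level $1-\alpha/2$, has coverage at least $1-\alpha$ and expected length at most $K_\alpha r_n(p)$. Thus the additional term is entirely the price of accurate coverage.

\section{Exact inference for the SST index}
The SST index is
\[
S_h=2\int_0^z\Big(1-\frac xz\Big)\{1-F(x)\}\,dF(x)=E\max(G_1,G_2),
\]
and $S_h\le2p$. There is no denominator, and no waiting phase is needed. Take $\xi_j=\max(G_{2j-1},G_{2j})$ and $N=\lfloor n/2\rfloor$ in \eqref{rec}, and let $C_n^h$ be the resulting set \eqref{invert}.

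\begin{theorem}\label{thm:sst}
The interval $C^h_n$ is exact for $S_h$, and $E_F|C_n^h|\le K_\alpha r_n(S_h)$ for all $F\in\cF$. For all $n\ge1$, $p\in[0,1]$ and $0\le\eps\le(1-\alpha)/2$,
\[
c_\alpha r_n(p)\le\Lambda_n(S_h;p,\eps)\le K_\alpha r_n(p).
\]
\end{theorem}

This is the usual rate for a proportion, and we record it for comparison. If $np=c\log n$ with $0<c<1$, the minimax length of an exact interval has order $\sqrt{\log n}/n$ for the SST index, while for the Sen index it is asymptotic to $(1-\alpha)n^{-c}$.

\section{Comparison with the U-statistic intervals}
The intervals above have the optimal order, but they do not use the data efficiently. We now modify them so that, at a fixed distribution, they behave like the intervals based on the estimators of Sreelakshmi et al.\ (2026). Define two kernels by
\[
(\psi_A,\psi_B)=
\begin{cases}
\big(\max(G_1,G_2)I_1I_2,\ (I_1+I_2)/2\big)&\text{if }\theta=S,\\
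\big(\max(G_1,G_2),\ 1\big)&\text{if }\theta=S_h .
\end{cases}
\]
Their estimator $\widehat\theta$ is the ratio of the U-statistics with kernels $\psi_A$ and $\psi_B$. Put
\[
\beta=E\psi_B,\qquad g(X_1)=E(\psi_A-\theta\psi_B\mid X_1),\qquad \nu=4\,\mathrm{Var}\,g(X_1).
\]
For $p>0$, the asymptotic variance of $\sqrt n(\widehat\theta-\theta)$ is $\sigma^2=\nu/\beta^2$.

\begin{theorem}\label{thm:eff}
For each of $\theta=S$ and $\theta=S_h$ there are randomized intervals $C_n^*$, exact for $\theta$ at every $n$, with the following properties.
\begin{enumerate}
\item[(i)] For all $n\ge1$, $F\in\cF$ and $\eta\in(0,1]$,
\[
E_F|C_n^*|\le
\begin{cases}
(1-\alpha+\eta)(1-p)^n+K_{\alpha,\eta}\,r_n(p)&\text{if }\theta=S,\\
K_\alpha r_n(p)&\text{if }\theta=S_h .
\end{cases}
\]
\item[(ii)] For each fixed $F\in\cF$ with $p>0$, we have $\sigma>0$, and the endpoints of $C_n^*$ are
\[
\widehat\theta\mp\Phi^{-1}(1-\alpha/2)\,\sigma/\sqrt n+o_p(n^{-1/2}),
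\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{theorem}

The construction is given in the Appendix. A small pilot sample estimates $\nu$. If the estimate is close to zero, we use $C_n$ or $C_n^h$ on the remaining data. Otherwise we replace the $\xi_j$ by U-statistics on disjoint blocks and let the martingale track a normal tail probability. This last device is the classical hedge of a binary option, and it is in the spirit of the results for bounded means cited in Section 1. The point of Theorem \ref{thm:eff} is that (i) and (ii) hold together.

\section{Illustration}
Table \ref{tab} evaluates the bound of Corollary \ref{cor:length} at the $95\%$ level. For comparison we use the inequality $\sigma^2\le4p$ for the Sen index, proved in the Appendix. It shows that the normal approximation suggests a length of at most $7.84\sqrt{p/n}$. Both columns are computed from these formulas, without simulation.

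\begin{table}[ht]
\centering
\caption{Expected length of exact $95\%$ confidence sets for the Sen index}
\label{tab}
\begin{tabular}{cccc}
\hline\hline
$n$&$p$&Lower bound $0.95(1-p)^n$&$7.84\sqrt{p/n}$\\
\hline
100&0.01&0.348&0.078\\
100&0.05&0.0056&0.175\\
1000&0.002&0.128&0.011\\
1000&0.005&0.0063&0.018\\
4310&0.0005&0.110&0.0027\\
4310&0.003&$2.3\times10^{-6}$&0.0065\\
\hline\hline
\end{tabular}
\end{table}

In the third row the index is at most $0.002$, yet every exact confidence set has expected length at least $0.128$. The last two rows use the size of the Kerala sample in Sreelakshmi et al.\ (2026), where the Sen index is estimated as $0.0031$. Since $p\ge S$, the obstruction is negligible for a random sample of that size from a population with such an index. It matters for districts or subgroups in which only a few poor households are expected in the sample.

\section{Conclusion}
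Under random sampling from a continuous distribution with a known poverty line, randomization removes the coverage error for both indices, with no first order loss at any fixed distribution that has some poverty. For the SST index, the order of the minimax length is also unchanged. For the Sen index, ranking within the poor places a population without poverty on the algebraic continuation of every level set. This adds the term $(1-p)^n\ell_n(\eps)$ to the minimax length, and no choice of estimator or calibration removes it.

Our intervals are meant to show what is attainable. They depend on the order of the observations, they may be empty, and their tuning constants have not been optimized. The sharp constant is obtained only for exact coverage below the threshold in Theorem \ref{thm:main}. Finding it for $\eps>0$, and extending the results to survey designs, remain open.

\section{Appendix}
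We begin with two lemmas that serve both indices.

\begin{lemma}\label{lem:mart}
Let $\xi_1,\xi_2,\ldots$ take values in $[0,1]$ and be adapted to a filtration $(\cG_j)$, with $E(\xi_j\mid\cG_{j-1})=\theta$. Let $N\le n$ be a stopping time, and define $C$ by \eqref{invert} and \eqref{rec} with $M=M_N$. Then $C$ is an interval and $P(\theta\in C)=1-\alpha$. With $u(s)=n|s-\theta|/(8\sqrt{1+ns})$, we have
\begin{equation}\label{tail}
P(s\in C,\ N\ge yn)\le3\alpha^{-1}e^{-yu(s)},\qquad y\ge0 .
\end{equation}
For every nonincreasing function $\Gamma\ge0$,
\begin{equation}\label{integral}
\int_0^1\Gamma(u(s))\,ds\le160\,r_n(\theta)\sum_{w=1}^\infty w^2\,\Gamma(w-1).
\end{equation}
\end{lemma}

\begin{proof}
The function $D_j(s)$ is nonincreasing in $s$, because $\xi_j/\sqrt{1+ns}$ is nonincreasing and $s/\sqrt{1+ns}$ is increasing. Also $|D_j|\le1/4$, so the map $M\mapsto M+M(1-M)D_j$ is strictly increasing on $[0,1]$ and fixes both endpoints. By induction, $M_j(s,a)$ lies in $(0,1)$, is nonincreasing in $s$ and is nondecreasing in $a$. At $s=\theta$ it is a bounded martingale, so $EM_N(\theta,a)=a$. This proves the first claim.

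The odds $O_j=M_j/(1-M_j)$ satisfy
\begin{align*}
\frac{O_j}{O_{j-1}}&=1+\frac{D_j}{1-M_{j-1}D_j}\le1+D_j+2D_j^2,\\
\frac{O_{j-1}}{O_j}&=1-\frac{D_j}{1+(1-M_{j-1})D_j}\le1-D_j+2D_j^2 .
\end{align*}
Let $Z_j=O_j(s,1-\alpha/2)$ if $s\ge\theta$, and $Z_j=1/O_j(s,\alpha/2)$ if $s<\theta$. In both cases $Z_0\le2/\alpha$, and the conditional probability of $s\in C$ given the data is at most $Z_N$.

Write $d=|s-\theta|$ and $\lambda=1/(4\sqrt{1+ns})$. Since $\xi_j^2\le\xi_j$,
\[
E\{(\xi_j-s)^2\mid\cG_{j-1}\}\le s(1-s)+(\theta-s)(1-2s)\le s+d .
\]
Using $2\lambda^2s\le1/(8n)$ and $2\lambda\le1/2$, we obtain
\[
E(Z_j/Z_{j-1}\mid\cG_{j-1})\le1-\lambda d+2\lambda^2(s+d)\le\exp\{(1/8-u(s))/n\}.
\]
Optional stopping gives $E(Z_Ne^{u(s)N/n})\le2e^{1/8}/\alpha\le3/\alpha$, and \eqref{tail} follows.

Finally, if $u(s)\le w$ with $w\ge1$, then
\[
nd\le8w\big(\sqrt{1+n\theta}+\sqrt{nd}\big)\le8w\sqrt{1+n\theta}+32w^2+nd/2 .
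\]
Hence $d\le80w^2r_n(\theta)$. Summing over the sets $\{s:w-1\le u(s)<w\}$ proves \eqref{integral}.
\end{proof}

\begin{lemma}\label{lem:low}
For $\theta\in\{S,S_h\}$, $p\in[0,1]$ and $\eps\le(1-\alpha)/2$, we have $\Lambda_n(\theta;p,\eps)\ge c_\alpha r_n(p)$.
\end{lemma}

\begin{proof}
In \eqref{family} take $\delta=1/2$ and any $F_0$. Put $F=F_{p,1/2}$ and $F^t=(1-t)F+tF_2$ for $0<t\le1/2$. Then $F^t=F_{p',v'}$, where $p'=p+t(1-p)$, $p'v'=(1-t)p/2$ and $v'\le1/2$. Therefore
\[
S(F^t)\ge\frac{p'(5-2v')}6=\frac{4p+t(5-4p)}6\ge S(F)+\frac t6 .
\]
Also $S_h(F)\le2/3$, while a gap drawn from $F_2$ has mean $3/4$. Hence
\[
S_h(F^t)\ge(1-t)^2S_h(F)+\tfrac34\{1-(1-t)^2\}\ge S_h(F)+t/12 .
\]

The laws $F$ and $F^t$ give the support of $F_2$ masses $x=p/2$ and $x'=x+t(1-x)$, and their likelihood ratio is constant on this set and on its complement. The Kullback-Leibler divergence $KL(F\|F^t)$ is thus at most
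\[
\frac{(x'-x)^2}{x'(1-x')}\le\frac{4t^2}{p+t}.
\]
Let $c=(1-\alpha)^2/64$ and $t_0=c\,r_n(p)$. Then $t_0^2\le2c^2(p+1/n)/n$ and $p+t_0\ge c(p+1/n)$. So the divergence is at most $8c/n$ for $t\le t_0$. By Pinsker's inequality, the laws of the two samples are within $2\sqrt c=(1-\alpha)/4$ in total variation.

By continuity, every $s\in(\theta(F),\theta(F)+t_0/12]$ equals $\theta(F^t)$ for some $t\le t_0$. For these $s$, an $\eps$-calibrated set has $P_F(s\in C)\ge(1-\alpha)/4$. Now apply \eqref{pratt}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}:}
If $p=0$, then $N=0$ and $P(s\in C_n)=1-\alpha$ for all $s$, so the theorem and \eqref{point} below hold. Let $p>0$.

\emph{Step 1: exactness.} Take three independent i.i.d.\ sequences. The first two, $(A_l)$ and $(J_j)$, are Bernoulli($p$). In the third, $W_j$ is distributed as the maximum of two independent gaps of poor persons. Generate the poverty indicators by reading the next unused $A_l$ during a waiting phase and the next unused $J_j$ during a trial phase. The choice of sequence depends only on earlier indicators, so the result is i.i.d.\ Bernoulli($p$). In the actual sample, the gaps of the poor are i.i.d.\ given the indicators, and different trial phases use disjoint pairs of them. Hence $(N,\xi_1,\ldots,\xi_N)$ has the correct law if we set $\xi_j=J_jW_j$.

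Let $\cG_j$ be generated by the whole sequence $(A_l)$ and by $(J_i,W_i)$, $i\le j$. Then $E(\xi_j\mid\cG_{j-1})=S$ by \eqref{sen}. The position of trial $j$ in the sample is $j$ plus the index of the $(1+J_1+\cdots+J_{j-1})$th success in $(A_l)$. So $\{N\ge j\}\in\cG_{j-1}$, and Lemma \ref{lem:mart} applies with $\theta=S$.

\emph{Step 2: the number of trials.} Let $0<y<1$ and $x=\lfloor yn\rfloor$. If $N\le x$, the sample contains at least $n-x$ waiting observations. Each poor person among the first $n-x-1$ of them starts a trial phase that is completed within the sample, and hence within the first $x$ trials. Thus $N\le x$ implies $A\le B$, where $A=\sum_{l\le n-x-1}A_l$ and $B=\sum_{j\le x}J_j$ are independent. With $t=\sqrt y$,
\begin{align}
P(N\le yn)\le Et^{A-B}&\le\exp\{-p(n-x-1)(1-t)+px(t^{-1}-1)\}\nonumber\\
&\le\exp\{p-np(1-2\sqrt y)\}.\label{few}
\end{align}

\emph{Step 3: the length.} On the event $N=0$, which has probability at least $(1-p)^n$, each $s$ is included with probability $1-\alpha$. By \eqref{tail}, with $u=u(s)$,
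\[
P(s\in C_n)\le P(N\le yn)-\alpha(1-p)^n+3\alpha^{-1}e^{-yu}.
\]
Choose $y=w^{-2}$, where $w=(256+u)^{1/4}\ge4$. If $2np/w\le\log(1+\eta)$, the bound \eqref{few} is at most $(1+\eta)e^{p-np}$. Otherwise it is at most $e^{1-np/2}\le e(1+\eta)^{-w/4}$. We also have
\begin{equation}\label{exp}
0\le e^{-np}-(1-p)^n\le\frac e2np^2e^{-np}\le\frac1n,\qquad e^{p-np}-e^{-np}\le2pe^{-np}\le\frac1n .
\end{equation}
Combining these bounds gives
\begin{equation}\label{point}
P(s\in C_n)\le(1-\alpha+\eta)(1-p)^n+4/n+\Gamma(u(s)),
\end{equation}
where
\[
\Gamma(u)=e(1+\eta)^{-(256+u)^{1/4}/4}+3\alpha^{-1}e^{-u/\sqrt{256+u}} .
\]
This function decreases faster than every power of $u$. The theorem follows from \eqref{pratt} and \eqref{integral}. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:main}:}
For $\eps\le\eps_0$, the lower bound follows from Corollary \ref{cor:length} and Lemma \ref{lem:low}. For $\eps>\eps_0$, we have $\ell_n(\eps)\le\log(1/\eps_0)\,r_n(p)$, so Lemma \ref{lem:low} suffices.

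For $\eps=0$, the upper bound is Theorem \ref{thm:upper}, since $S\le p$. Let $\eps>0$ and $L=\log(1/\eps)$. The event $p>\bar p$ requires both $np>8L$ and $q<np/2$. By the Chernoff bound $P(q<np/2)\le e^{-np/8}$, it has probability at most $\eps$. Hence the coverage of $C_{n,\eps}$ lies in $[1-\alpha-\eps,1-\alpha]$.

Put $s_1=6p+8L/n$. Then $|C_{n,\eps}|\le|C_n\cap[0,s_1]|+(\bar p-s_1)_+$, and
\[
E(\bar p-s_1)_+=\frac2nE(q-3np)_+\le\frac2nEe^{q-3np}\le\frac2n .
\]
By \eqref{point} with $\eta=1$ and \eqref{integral},
\[
E|C_n\cap[0,s_1]|\le2(1-p)^n\min(1,s_1)+K_\alpha r_n(p).
\]
Since $\min(1,s_1)\le6p+8\ell_n(\eps)$ and $p(1-p)^n\le1/n$, the upper bound follows.

Finally, \eqref{exp} gives
\[
\frac{(1-p)^n}{r_n(p)}=\frac{ne^{-np}}{1+\sqrt{np}}+O(1).
\]
The fraction on the right is decreasing in $np$. For fixed $d$, its value at $np=\log n-\frac12\log\log n+d$ tends to $e^{-d}$. So it is bounded along $p_n$ exactly when $d_n$ is bounded below, which proves (i). If $d_n\to-\infty$, it tends to infinity. Then (ii) follows from Corollary \ref{cor:length} and Theorem \ref{thm:upper}, as $\eta$ is arbitrary. \qed

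\bigskip
\noindent{\bf Proof of Theorem \ref{thm:sst}:}
The $\xi_j$ are i.i.d.\ with mean $S_h$, so $C_n^h$ is exact by Lemma \ref{lem:mart}. For $n\ge2$ we have $N\ge n/3$, and \eqref{tail} gives $P(s\in C_n^h)\le3\alpha^{-1}e^{-u(s)/3}$. The length bound follows from \eqref{integral}, and it is trivial for $n=1$. The inequality $S_h\le2p$ and Lemma \ref{lem:low} complete the proof. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:eff}:}

\emph{Step 1: the variance and its estimator.} Let $f(X_1)=E(\psi_A\mid X_1)$, $\Delta=E\psi_A$ and $\Delta'=Ef^2=E\{\psi_A(X_1,X_2)\psi_A(X_1,X_3)\}$. For the SST index,
\[
\nu=4\Delta'-4\Delta^2\le4S_h\le8p .
\]
For the Sen index, $g$ differs by a constant from $f-SI_1/2$. This variable vanishes for the non-poor and is at most $p$ in absolute value. Hence
\[
\nu=4\Delta'-3\Delta^2/p-\Delta^2\le4p^3,
\]
with $0/0=0$. Thus $\sigma^2\le4p$ for $S$ and $\sigma^2\le8p$ for $S_h$. If $p>0$, the gap of a poor person has a continuous law, and $f$ is a strictly increasing function of the gap on the support of this law. So $\nu>0$.

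For $n<32$, let $C_n^*$ be $C_n$ or $C^h_n$. For $n\ge32$, use the first $n_0=\lfloor\sqrt n\rfloor$ observations as a pilot sample. Define $\widehat\nu$ by replacing $p$, $\Delta$ and $\Delta'$ in the formula for $\nu$ by their pilot U-statistics. The function $\Delta^2/p$ is Lipschitz on $\{0\le\Delta\le p\}$, and in the Sen case the estimates lie in this set because $\psi_A\le\psi_B$. A pilot U-statistic with a $[0,1]$-valued kernel of degree at most $3$ deviates from its mean by more than $t$ with probability at most $2\exp(-2\lfloor n_0/3\rfloor t^2)$ (Hoeffding, 1963). Hence $\widehat\nu\to\nu$ in probability and, uniformly in $F$,
\begin{equation}\label{pilot}
P\{|\widehat\nu-\nu|>1/(2\log n)\}\le K/n .
\end{equation}

\emph{Step 2: the interval.} If $\widehat\nu<1/\log n$, apply $C_{n-n_0}$ or $C^h_{n-n_0}$ to the remaining observations. Otherwise form from them $k=\lfloor(n-n_0)/b\rfloor$ disjoint blocks of size $b=\lfloor n^{1/5}\rfloor$. Let $T_j(s)$ be the U-statistic with kernel $\psi_A-s\psi_B$ on block $j$. With $\varphi=\Phi'$, put
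\[
\rho=\sqrt{b/(k\widehat\nu)},\qquad Y_j(s)=\rho T_j(s),\qquad\tau_j=1-j/k,
\]
\[
H_j(M)=\min\Big\{\frac{\varphi(\Phi^{-1}(M))}{\sqrt{\tau_{j-1}}},\ \frac M\rho,\ \frac{1-M}\rho\Big\}.
\]
Starting from $M_0=a$, set $M_j=M_{j-1}+H_j(M_{j-1})Y_j(s)$, and use \eqref{invert} with $M=M_k$.

The function $H_j$ is concave, vanishes at $0$ and $1$, and is $(1/\rho)$-Lipschitz. Since $|Y_j|\le\rho$, each update is a nondecreasing map of $[0,1]$ into itself. Also, $Y_j(s)$ is nonincreasing in $s$ and has mean $\rho\beta(\theta-s)$ given the pilot. So in both cases $C_n^*$ is an interval with conditional coverage $1-\alpha$, and it is exact.

By the Hoeffding (1948) decomposition, $T_j(\theta)$ is the sum of $2g(X_i)/b$ over the block, plus an uncorrelated centred remainder of variance at most $4/b^2$. In particular,
\begin{equation}\label{block}
\nu/b\le ET_j(\theta)^2\le\nu/b+4/b^2 .
\end{equation}

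\emph{Step 3: proof of (i).} By enlarging the constants, we may assume that $n$ exceeds any fixed absolute number. The event $\widehat\nu<1/\log n$ is handled by Theorem \ref{thm:sst}, or by Theorem \ref{thm:upper} with $\eta/3$ in place of $\eta$ together with
\[
(1-p)^{n-n_0}\le(1+\eta/3)(1-p)^n+(1+\eta/3)^{-(n-n_0)/n_0}.
\]
To check this inequality, consider whether or not $(1-p)^{n_0}\ge(1+\eta/3)^{-1}$. Its last term is at most $K_\eta/n$.

In view of \eqref{pilot}, it remains to bound the expected length given a pilot with $\widehat\nu\ge1/\log n$ and $\widehat\nu/2\le\nu\le3\widehat\nu/2$. Let $s>\theta$, $a=1-\alpha/2$ and $u=k\rho\beta(s-\theta)$, so that $EY_j=-u/k$. The difference $T_j(\theta)-T_j(s)$ is $s-\theta$ times a $[0,1]$-valued variable with mean $\beta$. With \eqref{block}, this gives for large $n$
\[
EY_j^2\le2\rho^2ET_j(\theta)^2+2\rho^2\beta(s-\theta)\le(6+2\rho u)/k .
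\]
Moreover $\rho^2u\le k\rho^3=O(n^{-1/10}\log^{3/2}n)$, so $\rho\sqrt u\le1/4$ for large $n$.

Suppose that $u\ge144$, and let $k'=\lfloor k/2\rfloor$. For $j\le k'$, the stake $H=H_j(M_{j-1})$ is at most $1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get, given the past,
\[
Ee^{\sqrt uHY_j}\le1+\frac{\sqrt uH}k\big\{-u+\sqrt u(6+2\rho u)\big\}\le1 .
\]
So $e^{\sqrt uM_j}$ is a supermartingale for $j\le k'$. By the maximal inequality, $M_j$ reaches $1-\alpha/4$ by time $k'$ with probability at most $e^{-\alpha\sqrt u/4}$. Until it does, concavity gives $H_j(M)\ge\frac12\min(M,1-M)\ge\alpha M/8$, so the conditional mean of $M_j$ is at most $e^{-\alpha u/(8k)}M_{j-1}$. Since $M_j$ is a supermartingale up to time $k$ and $k'\ge k/3$,
\[
P(s\in C_n^*)\le EM_k\le EM_{k'}\le e^{-\alpha\sqrt u/4}+e^{-\alpha u/24}.
\]
For $s<\theta$, the same argument applies to $1-M_j(s,\alpha/2)$, because $H_j(1-M)=H_j(M)$. Integration over $s$ bounds the conditional expected length by $K_\alpha/(k\rho\beta)$. As $1/(k\rho\beta)\le2\sigma/\sqrt n$ and $\sigma^2\le8p$, this proves (i).

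\emph{Step 4: proof of (ii).} Fix $F$ with $p>0$, so that $0<\theta<1$ and $\nu>0$. The block construction is then used with probability tending to one. Fix $a\in(0,1)$ and $t\in\mathbb R$, take $s=s_n=\theta+t\sigma/\sqrt n$, and put $Q_j=\Phi^{-1}(a)+\sum_{i\le j}Y_i$. We claim that
\begin{equation}\label{claim}
M_k-I(Q_k>0)\to0\quad\text{in probability}.
\end{equation}
We may condition on the pilot and treat $\widehat\nu$ as a deterministic sequence tending to $\nu$. The $Y_j$ are then i.i.d., with $|Y_j|\le\rho\to0$ and $kEY_j\to-t$. By \eqref{block} and $k\rho^2(s_n-\theta)^2\to0$, also $kEY_j^2\to1$. Hence $\max_j|Q_j|=O_p(1)$ by Kolmogorov's inequality, and the central limit theorem applies to the increments of $Q_j$.

Fix $\gamma\in(0,1/2)$ and $R>0$, and put $j_\gamma=\lfloor(1-\gamma)k\rfloor$ and $V_j=\sqrt{\tau_j}\,\Phi^{-1}(M_j)$. Suppose that $j\le j_\gamma$ and $|V_{j-1}|\le R$. For large $n$, the minimum defining $H_j$ is attained by its first term, and Taylor's formula gives
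\[
V_j-V_{j-1}=Y_j+\frac{V_{j-1}}{2\tau_{j-1}}\Big(Y_j^2-\frac1k\Big)+O\big(\rho Y_j^2+\rho/k+k^{-2}\big),
\]
with a constant depending only on $\gamma$ and $R$. Sum this up to $j_\gamma$ or the first exit of $V_j$ from $[-R,R]$, whichever comes first. The middle terms form a martingale with variance $O(\rho^2)$, plus a drift of size $O(|kEY_1^2-1|)$. The remainders have total expectation $O(\rho+1/k)$. So $\max|V_j-Q_j|\to0$ in probability over this range. Since $\max_j|Q_j|=O_p(1)$ and $R$ is arbitrary,
\[
M_{j_\gamma}=\Phi(Q_{j_\gamma}/\sqrt\gamma)+o_p(1).
\]

Let $\chi=I(Q_{j_\gamma}>0)$. The function $|M-\chi|$ is affine in $M\in[0,1]$, so
\[
E|M_k-\chi|\le E|M_{j_\gamma}-\chi|+|EY_1|\sum_{j>j_\gamma}\tau_{j-1}^{-1/2}
\le E\Phi(-|Q_{j_\gamma}|/\sqrt\gamma)+2|t|\sqrt\gamma+o(1).
\]
Let $n\to\infty$ and then $\gamma\to0$. By the central limit theorem, both this bound and $P\{\chi\ne I(Q_k>0)\}$ tend to zero. This proves \eqref{claim}.

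Put $\widehat Z=\sqrt n(\widehat\theta-\theta)/\sigma$. By the Hoeffding decomposition and $kb/n\to1$, both $\widehat Z$ and $\sum_jY_j(\theta)$ equal $2(n\nu)^{-1/2}\sum_{i\le n}g(X_i)+o_p(1)$. By the law of large numbers, $\sum_j\{Y_j(s_n)-Y_j(\theta)\}\to-t$ in probability. Thus $Q_k=\Phi^{-1}(a)+\widehat Z-t+o_p(1)$, and $\widehat Z$ is asymptotically standard normal. Use \eqref{claim} with $a=\alpha/2$ and $a=1-\alpha/2$ in \eqref{invert}. With probability tending to one,
\[
\theta+t\sigma/\sqrt n\in C_n^*\quad\text{if and only if}\quad|\widehat Z-t|<\Phi^{-1}(1-\alpha/2).
\]
This holds simultaneously on any finite grid of values of $t$. Since $C_n^*$ is an interval and $\widehat Z=O_p(1)$, (ii) follows. \qed

\end{document}
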